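\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\fl}{\lfloor r/2\rfloor}
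\newcommand{\ce}{\lceil r/2\rceil}

\begin{document}

\title[An upper bound theorem for leverage scores]{An Upper Bound Theorem for Leverage Scores, and Finite Element Sketching with High-Contrast Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sketched solvers for multi-query finite element systems sample the rows of a fixed $N\times s$ matrix with probabilities that ignore the coefficient, because finding the true leverage scores appears to require a pass over the matrix. The sample size then grows with the contrast. We show that this compromise can be avoided when the coefficient is a positive background plus a non-negative combination of inclusions, each supplied as $r$ parameters that enter its defining inequality affinely. The main result is a spectral analogue of the upper bound theorem for polytopes. For fixed $r\ge2$, any mesh and any basis, the $O(N^r)$ one-inclusion matrices at contrast $\kappa$ are all approximated to relative spectral error $\epsilon$ by a dictionary of size $N^{\fl}\Lambda^{O(1)}$, where $\Lambda=\epsilon^{-1}s\log\kappa\log N$. The power of $N$ is optimal, and for $r\le4$ we also obtain the optimal power of $s$. For discs in the plane, the projected system is then assembled in $O(s^2+\log^2N)$ operations per disc from tables of size $N\Lambda^{O(1)}$. For any fixed $r$, a leverage-score sample of an inclusion is found in time $N^{o(1)}\Lambda^{O(1)}$ from tables of size $N^{\fl+o(1)}\Lambda^{O(1)}$. The exponent $\fl$ drops to $1$ for balls in any fixed dimension if the coefficient is evaluated on a regular grid of $O(N)$ points. The bounds are asymptotic, allow polynomial offline work, and do not include the projection error.
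\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Calibration and digital twinning require one Finite Element Method (FEM) model to be solved for a long sequence of coefficient fields. Projection on a fixed basis reduces each solve to an $s\times s$ system with matrix $\bY(\bP)=\bU^\top\bP\bU$, where the diagonal $\bP$ holds the coefficient and $\bU$ has $N\gg s$ rows. Forming this matrix still visits every element, so randomised methods replace it by a weighted sample of rows \cite{AT,Lung,EKN}. About $s\log s$ rows suffice when they are drawn according to the leverage scores of $\bP^{1/2}\bU$, but even the fast algorithms for these scores \cite{CLM} read all of $\bU$ for each new $\bP$. Polydorides, Wu, Noori, Vandierendonck and Woods \cite{PWNVW} therefore sample with the scores of $\bU$ and recover part of the loss through control variates. On their test fields, which are sums of discs or balls, the gain fades as the coefficient varies more sharply, and they point to constraints on the parameters as a possible remedy. We ask whether, for fields of this kind, the coefficient-dependent sample can be found without a pass over $\bU$.

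Summing over an inclusion is a range query. For balls in $\R^d$, exact range searching takes roughly $N^{1-1/d}$ matrix additions with near-linear storage \cite{AM}, while a table of all answers can have order $N^{d+1}$ entries. For scalar counting, a small relative error reduces the cost to that of testing whether the range is empty \cite{AH,AC}, and there are related results for counting colours \cite{Rahul}. Behind these results is the theorem of Clarkson and Shor \cite{CS}, an extension of the asymptotic upper bound theorem \cite{McMullen,Seidel}: halfspaces in $\R^r$ cut only $O(N^{\fl}k^{\ce})$ subsets of size at most $k$ from $N$ points. A coloured version appears in \cite{BOP}. These tools do not give relative accuracy for matrices. A scalar structure handles one direction fixed in advance, and a net of directions is exponential in $s$. Moreover, one row can alter the matrix substantially even when the range already holds half of the rows, so the relevant ranges need not be small.

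We show that the Clarkson--Shor phenomenon nevertheless holds for matrices, with the log-determinant in the role of the size $k$. Our results are:
\begin{itemize}
\item a bound on the number of vertices of an arrangement that survive leverage-score sampling, in every fixed dimension (theorem \ref{thm:count}),
\item a dictionary that approximates the matrices of all inclusions in an affinely parametrised family, with the optimal power of $N$ in its size (theorem \ref{thm:dict} and proposition \ref{prop:lower}), and
\item online algorithms that take the parameters of the inclusions as input, with cost subpolynomial in $N$ and at most polylogarithmic in the contrast (theorems \ref{thm:disc} and \ref{thm:online}).
\end{itemize}
We know of no earlier bound of this kind with polynomial dependence on $s$. Section 2 states the problem and reduces it to a single inclusion. Section 3 introduces the sampling scheme and the counting theorem, section 4 builds the dictionary, and section 5 gives the online algorithms. The longer proofs are collected in the appendices.

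\subsection{Notation}
Vectors and matrices are set in bold, $\mathbf u_{(i)}$ is row $i$ of $\bU$, and $[N]=\{1,\dots,N\}$. For $V\subseteq[N]$, $\mathbf E_V$ is the diagonal matrix with ones at the indices in $V$ and zeros elsewhere. We write $\|\bx\|_{\bP}^2=\bx^\top\bP\bx$, and $\hat\bY\approx_\epsilon\bY$ when $(1-\epsilon)\bY\preceq\hat\bY\preceq(1+\epsilon)\bY$. For a set function, $\phi(i\mid S)=\phi(S\cup\{i\})-\phi(S)$. Throughout, $N,\kappa\ge3$, $s\le N$, $0<\epsilon\le\frac12$, and
\[
\Lambda\doteq\epsilon^{-1}s\log\kappa\log N .
\]
The number of shape parameters $r\ge2$ is fixed. Implied constants, including those in exponents, depend only on $r$. Time and storage are counted in real arithmetic operations and words.

\section{Finite element preliminaries}

We use the discretisation of $-\nabla\cdot p\nabla u=f$ in \cite{PWNVW}, with fixed forcing and Dirichlet data. Its stiffness matrix is $\mathbf D^\top\bP\mathbf D$, where the gradient matrix $\mathbf D$ has $d$ rows per element and $N$ rows in all. Given a reduced basis $\boldsymbol\Phi$, let $\bU\in\R^{N\times s}$ have orthonormal columns spanning those of $\mathbf D\boldsymbol\Phi$. In these coordinates the projected equations read
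\begin{equation}\label{eq:proj}
\bY(\bP)\bw=\mathbf q_0-\bU^\top\bP\bb,\qquad \bY(\bP)\doteq\bU^\top\bP\bU,
\end{equation}
where $\mathbf q_0$ comes from the forcing and $\bb\in\R^N$ is the gradient of the lifted boundary data. The energy norm of the projected solution is $\|\bU\bw+\bb\|_{\bP}$. We assume nothing more about the mesh or the basis, and restrict the coefficient instead.

\begin{assumption}\label{ass}
Affine functions $g_i(\bt)=\bn_i^\top\bt+\psi_i$, $i\in[N]$, and a bounded open axis-parallel box $\Theta\subset\R^r$ are fixed. The \emph{range} of $\bt$ is $V(\bt)=\{i\in[N]:g_i(\bt)>0\}$. Each coefficient has the form
\[
\bP=p_0\bI+\sum_{k=1}^K\alpha_k\mathbf E_{V(\bt_k)},\qquad p_0>0,\quad\alpha_k\ge0,\quad\sum_k\alpha_k\le\kappa p_0,\quad\bt_k\in\Theta,
\]
and is supplied as $p_0$ and the list of pairs $(\alpha_k,\bt_k)$.
\end{assumption}

The inclusions may overlap, their number may change between queries, and no bound depends on the size of $\Theta$. If the coefficient of row $i$ is evaluated at $\bx_i\in\R^d$, the ball with centre $\mathbf c$ and radius $\varrho$ is obtained from
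\begin{equation}\label{eq:ball}
r=d+1,\qquad\bt=(2\mathbf c,\ \varrho^2-\|\mathbf c\|^2),\qquad\bn_i=(\bx_i,1),\qquad\psi_i=-\|\bx_i\|^2 .
\end{equation}
Planar ellipses have $r=5$, and any level-set model with $r$ basis functions is of the same type. Our upper bounds for ranges use only $\bU^\top\bU\preceq\bI$. A diagonal anisotropic inclusion can therefore be handled as $d$ inclusions, by setting the rows of all but one coordinate direction to zero.

We call the $g_i$ a \emph{lattice family of volume} $\Gamma=m_1\cdots m_r$ if every $\bn_i$ is an integer vector whose $k$th entry has modulus at most $m_k$, where $m_k\ge1$. After a change of origin and units, balls form such a family with $\Gamma=O(N)$ whenever the $\bx_i$ belong to a regular grid of $O(N)$ points. This is true of the centroids of a uniform structured mesh. On a shape-regular quasi-uniform mesh of a fixed domain, the evaluation point of each element can be chosen so that it holds.

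\begin{definition}
The \emph{online assembly problem} is to preprocess $\bU$ and the $g_i$ so that, for every coefficient satisfying assumption \ref{ass}, a matrix $\hat\bY\approx_\epsilon\bY(\bP)$ can be computed without a pass over the mesh.
\end{definition}

It is enough to treat one inclusion at full contrast. Put
\[
\ba_i\doteq\sqrt\kappa\,\mathbf u_{(i)}^\top,\qquad \bY_V\doteq\bI+\sum_{i\in V}\ba_i\ba_i^\top,\qquad\tau_i(\bM)\doteq\ba_i^\top\bM^{-1}\ba_i .
\]
For $i\in V$ the numbers $\tau_i(\bY_V)$ are the leverage scores of the inclusion in the presence of the background. Each is at most $1$, and their sum is at most $s$.

\begin{lemma}\label{lem:reduce}
Let $\bW_k\succeq0$ be diagonal matrices with $\bI+\kappa\bU^\top\bW_k\bU\approx_\epsilon\bY_{V(\bt_k)}$, and set $\hat\bP=p_0\bI+\sum_k\alpha_k\bW_k$. Then $\bY(\hat\bP)\approx_\epsilon\bY(\bP)$. If the hypothesis holds with $\bU$ replaced by an orthonormal basis for the span of $\bU$ and $\bb$, then the solution $\hat\bw$ of \eqref{eq:proj} for $\hat\bP$ satisfies
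\[
\|\bU(\hat\bw-\bw)\|_{\bP}\le\frac{\epsilon}{1-\epsilon}\,\|\bU\bw+\bb\|_{\bP}.
\]
\end{lemma}

\begin{proof}
We have $\bY(\bP)=(p_0-\kappa^{-1}\sum_k\alpha_k)\bI+\kappa^{-1}\sum_k\alpha_k\bY_{V(\bt_k)}$. The coefficients are non-negative, so the first claim follows term by term. Under the second hypothesis the same argument gives $|\bx^\top(\hat\bP-\bP)\by|\le\epsilon\|\bx\|_{\bP}\|\by\|_{\bP}$ on the enlarged span. For $\mathbf e=\bU(\hat\bw-\bw)$, subtracting the two systems yields
\[
(1-\epsilon)\|\mathbf e\|_{\bP}^2\le\mathbf e^\top\hat\bP\mathbf e=\mathbf e^\top(\bP-\hat\bP)(\bU\bw+\bb)\le\epsilon\|\mathbf e\|_{\bP}\|\bU\bw+\bb\|_{\bP}.\qedhere
\]
\end{proof}

The restriction to inclusions does not by itself help oblivious sampling. Multiplying the weight of a row of leverage $s/N$ by $1+\kappa$ multiplies its leverage by order $\min\{\kappa,N/s\}$. The sufficient sample size in \cite[Theorem 5.2]{PWNVW} is then at least of order $\min\{\kappa s,N\}$.

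\section{Randomised sketching with shared thresholds}

We couple the Bernoulli samples of all inclusions by drawing, once, independent thresholds $\xi_1,\dots,\xi_N$ uniform on $(0,1)$. For an oversampling factor $c\ge1$, row $i$ is \emph{$c$-active at $\bt$} if
\[
\xi_i\le c\,\tau_i(\bY_{V(\bt)}).
\]
We apply this definition to rows on the boundary of an inclusion, where it samples the rows whose entry would change the matrix.

Some geometric conventions are needed. Add $2r$ functions $g_{N+1},\dots,g_{N+2r}$, the \emph{walls}, which have signed coordinate vectors as normals and are all negative precisely on $\Theta$. Walls are always active. Replace every $\psi_i$ by $\psi_i-\zeta^i$ for a sufficiently small $\zeta>0$. Every original range is still realised, and functions that vanish at a common point now have linearly independent normals. Online, $\zeta$ is treated as an infinitesimal \cite{EM}, which leaves the range of each query unchanged. From now on $\bt$ varies over the closed box bounded by the perturbed walls. Every range is attained on an open cell of the arrangement $\{g_i=0\}$, so there are $T\le(N+1)^r$ ranges.

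A \emph{vertex} is a point $\bv$ of the box at which $r$ of the functions vanish. Their indices form its \emph{basis} $B(\bv)$, and $\bv$ is \emph{$c$-active} if every member of $B(\bv)$ is $c$-active at $\bv$. We fix a linear function $\omega$ that separates the vertices and is non-constant on every line of the arrangement. For a set $S$ of rows and walls, let
\[
\phi(S)\doteq\log\det\bY_{S\cap[N]}+|S\setminus[N]|\ \le\ H\doteq s\log(1+\kappa)+2r .
\]
For a row $i\notin S$ we have $\phi(i\mid S)=\log(1+\tau_i(\bY_{S\cap[N]}))$, which is non-negative and decreases with $S$. Thus $\phi$ is monotone and submodular, $\phi(\emptyset)=0$, and
\begin{equation}\label{eq:marg}
\min\{1,\tau_i(\bY_V)\}\le2\,\phi(i\mid V)\qquad(i\notin V).
\end{equation}

\begin{theorem}[Upper bound theorem for leverage scores]\label{thm:count}
For any $\ba_1,\dots,\ba_N\in\R^s$ with $\sum_i\ba_i\ba_i^\top\preceq\kappa\bI$, the expected number of $c$-active vertices is at most
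\begin{enumerate}
\item[(a)] $N^{\fl}(cH\log N)^{O(1)}$ for every fixed $r$,
\item[(b)] $O\bigl(N^{\fl}(cH)^{\ce}\bigr)$ if $r\le4$,
\item[(c)] $O\bigl(\Gamma(cH)^r\bigr)$ for a lattice family of volume $\Gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
See appendix \ref{app:count}.
\end{proof}

The arrangement may have order $N^r$ vertices, so sampling removes half of the exponent. Unlike in the Clarkson--Shor theorem, the surviving vertices can lie at any depth.

\section{Error analysis and the spectral dictionary}

We now show that the active vertices account for all significant changes of $\bY_{V(\bt)}$.

\begin{theorem}\label{thm:dict}
For every $\bU$ and every family as in assumption \ref{ass}, there is a collection $\mathcal D$ of subsets of $[N]$ such that each range $V$ has a $V'\in\mathcal D$ with $\bY_{V'}\approx_\epsilon\bY_V$. Its size is at most
\[
N^{\fl}\Lambda^{O(1)}\ \text{ in general},\qquad O\bigl(N^{\fl}\Lambda^{\ce}\bigr)\ \text{ if }r\le4,\qquad O(\Gamma\Lambda^r)\ \text{ for a lattice family}.
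\]
It can be constructed in expected polynomial time.
\end{theorem}

\begin{proof}
List the ranges as $V_1,\dots,V_T$ in non-decreasing order of $\phi$. Put $\delta=\epsilon/2$, $c=\delta^{-1}\log(4T^2)$, and
\[
R_t=\{i\in[N]\setminus V_t:\xi_i\le c\,\tau_i(\bY_{V_t})\},\qquad\Pi_t=\{\bt:V(\bt)\cap R_t=\emptyset\}.
\]
Each $\Pi_t$ is a closed convex polytope. A range $V$ misses $R_t$ with probability at most $\exp(-c\sum_{i\in V\setminus V_t}\tau_i(\bY_{V_t}))$. By a union bound, with probability at least $\frac34$,
\begin{equation}\label{eq:net}
\sum_{i\in V(\bt)\setminus V_t}\tau_i(\bY_{V_t})\le\delta\qquad\text{for all $t$ and all }\bt\in\Pi_t .
\end{equation}
With probability at least $\frac34$ the number of $2c$-active vertices is at most four times its expectation. Both events can be checked by enumeration, and we fix thresholds for which both hold. Define the \emph{label} of $\bt$ to be the least $t$ with $\bt\in\Pi_t$, and let $\mathcal D$ consist of the $V_t$ whose index occurs as a label.

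\emph{Accuracy.} Let $\bt$ have range $V$ and label $t$, and put $S=V\cup V_t$. Since $\bt$ belongs to the polytope of its own range, $\phi(V_t)\le\phi(V)$. By \eqref{eq:net},
\[
\phi(S)\le\phi(V_t)+\delta\le\phi(V)+\delta .
\]
The eigenvalues of $\bY_V^{-1}\bY_S$ are at least $1$ and have product at most $e^\delta$, so $\bY_V\preceq\bY_S\preceq e^\delta\bY_V$. The same holds with $V_t$ in place of $V$. Hence $e^{-\delta}\bY_V\preceq\bY_{V_t}\preceq e^\delta\bY_V$, which gives $\bY_{V_t}\approx_\epsilon\bY_V$.

\emph{Size.} Near a vertex $\bv$ the functions $g_i$, $i\in B(\bv)$, are coordinates. We claim that
\begin{equation}\label{eq:local}
\text{if a row $i\in B(\bv)$ is not $2c$-active at $\bv$, the label near $\bv$ does not depend on $g_i$.}
\end{equation}
Only polytopes containing $\bv$ meet a small neighbourhood of it. If $\bv\in\Pi_t$, then \eqref{eq:net} gives $\bY_{V(\bv)}\preceq2\bY_{V_t}$, and so $c\,\tau_i(\bY_{V_t})\le2c\,\tau_i(\bY_{V(\bv)})<\xi_i$. Thus $i\notin R_t$, which proves the claim.

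For a label $t$ that occurs, minimise $\omega$ over the closures of the open cells with that label. The minimum is attained at a vertex $\bv$. If a row $i\in B(\bv)$ were not $2c$-active, then by \eqref{eq:local} these closures would contain a segment of the $g_i$-axis with $\bv$ in its interior. This is impossible, as $\omega$ is non-constant on that axis. So $\bv$ is $2c$-active. A vertex touches at most $2^r$ cells, hence $|\mathcal D|$ is at most $2^r$ times the number of $2c$-active vertices. Since $cH=O(\Lambda)$, theorem \ref{thm:count} completes the proof.
\end{proof}

The matrices $\bU^\top\mathbf E_{V'}\bU$ are of the same type as the precomputed region matrices in the control variates of \cite{PWNVW}. The theorem chooses overlapping regions for which the control variate is already accurate, without a random correction. The size cannot be reduced by much.

\begin{proposition}\label{prop:lower}
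Let $r<s\le N/2$. There are a family $g_i$, a matrix $\bU$ with orthonormal columns and a contrast $\kappa=N^{O(1)}$ such that any set of matrices containing a $\frac12$-approximation of $\bY_V$ for every range $V$ has size $\Omega(N^{\fl}s^{\ce})$. For $r=3$ and $r=4$ the family may be taken to consist of discs and balls respectively.
\end{proposition}

\begin{proof}
See appendix \ref{app:lower}.
\end{proof}

At fixed accuracy and sufficiently large polynomial contrast, the worst-case dictionary size is therefore $Ns^2$ for discs and $N^2s^2$ for balls in $\R^3$, up to logarithmic factors.

\begin{remark}
The argument also has an exact form. Given a matroid of rank $\rho\ge1$ on $[N]$, replace the log-determinant by the rank, call a row active when it is outside the closure of $V(\bt)$, and let $R_t$ be the complement of the closure of $V_t$. Then $V(\bt)$ has the same closure as the range indexed by its label, \eqref{eq:local} still holds, and the ladders of appendix \ref{app:count} have length at most $\rho$. It follows that the ranges have at most $N^{\fl}(2\rho)^{O(1)}$ distinct closures, and $O(N^{\fl}\rho^{\ce})$ if $r\le4$. For uniform matroids the latter is the Clarkson--Shor bound.
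\end{remark}

\section{Online assembly}

The tables in this section are built with randomness and then fixed. They are correct for all queries at once, so each coefficient may depend on earlier answers, as it does in calibration.

\subsection{Discs in the plane}

\begin{theorem}\label{thm:disc}
For discs on any planar mesh, there are tables of size $O(Ns^2\Lambda^2)$, computable in expected polynomial time, with the following property. For every coefficient with $K$ discs that satisfies assumption \ref{ass}, a matrix $\hat\bY\approx_\epsilon\bY(\bP)$ is obtained in $O\bigl(K(s^2+\log^2N)\bigr)$ operations.
\end{theorem}

\begin{proof}
See appendix \ref{app:disc}.
\end{proof}

The online cost depends on neither $\kappa$ nor $\epsilon$, and $\hat\bY$ is always positive definite. Building the tables with the additional column $\bb$ also gives the right hand side and the energy error bound of lemma \ref{lem:reduce}.

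\subsection{General inclusions}

In higher dimension we avoid searching the dictionary and find the sample itself. Let $\mathcal N=N^{\fl}$, or alternatively $\mathcal N=\max\{N,\Gamma\}$ for a lattice family. Put $c=C\epsilon^{-2}\log N$ for a sufficiently large constant $C$. The following lemma lists the sampled rows of an inclusion once a rough approximation of its matrix is known.

\begin{lemma}\label{lem:report}
Suppose that each range $V$ is assigned a matrix $\bM_V\succeq\bI$ with $\sum_{i\in V}\tau_i(\bM_V)\le2s$. Draw fresh thresholds and put $R_V=\{i\in[N]:\xi_i\le c\,\tau_i(\bM_V)\}$. With probability at least $\frac34$, every set $R_V\cap V$ has $O(cs)$ rows and a randomised polynomial-time construction yields a table of size $\mathcal N\Lambda^{O(1)}2^{O(\sqrt{\log N})}$ with the following property. Given any $\bt$ and the matrix $\bM_V$ for $V=V(\bt)$, the set $R_V\cap V$ can be listed in time $\Lambda^{O(1)}2^{O(\sqrt{\log N})}$.
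\end{lemma}

\begin{proof}
See appendix \ref{app:report}.
\end{proof}

Each $R_V$ needs its own search structure, and there can be order $N^r$ of them. Theorem \ref{thm:count} shows that these structures can share their storage. To obtain the rough approximations we lower the background in stages, following the chain of coarse sparsifiers used in \cite{KLM}.

\begin{algorithm}[H]
\caption{Parameter-dependent sketch of one inclusion}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bt\in\Theta$, and tables $0,\dots,J$ from lemma \ref{lem:report}, where $J=\lceil\log_2\kappa\rceil$
\STATE $\bM\gets2^J\bI$
\FOR{$t=0$ \textbf{to} $J$}
\STATE Use table $t$ to list $S=\{i\in V(\bt):\xi_i^{(t)}\le c\,\tau_i(\bM)\}$
\STATE $\eta_i\gets\min\{1,c\,\tau_i(\bM)\}$ for $i\in S$
\STATE $\bM\gets2^{J-t}\bI+\sum_{i\in S}\eta_i^{-1}\ba_i\ba_i^\top$
\ENDFOR
\STATE \textbf{Return:} the sparse diagonal $\bW$ with entries $\eta_i^{-1}$ for $i\in S$
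\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:online}
For every $\bU$ and every family as in assumption \ref{ass}, there are tables of total size $\mathcal N\Lambda^{O(1)}2^{O(\sqrt{\log N})}$, computable in expected polynomial time, with the following property. For every $\bt\in\Theta$, algorithm \ref{alg} runs in time $\Lambda^{O(1)}2^{O(\sqrt{\log N})}$ and returns a diagonal $\bW\succeq0$, supported on $O(\epsilon^{-2}s\log N)$ rows of $V(\bt)$, such that
\[
\bI+\kappa\bU^\top\bW\bU\approx_\epsilon\bY_{V(\bt)} .
\]
By lemma \ref{lem:reduce}, one run per inclusion solves the online assembly problem.
\end{theorem}

\begin{proof}
For a range $V$ put $\bZ_t=2^{J-t}\bI+\sum_{i\in V}\ba_i\ba_i^\top$. We build the tables in order, maintaining that the matrix $\bM_V$ on entry to stage $t$ depends only on $V$ and satisfies
\begin{equation}\label{eq:inv}
\bM_V\succeq\bI,\qquad\tfrac12\bZ_t\preceq\bM_V\preceq3\bZ_t .
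\end{equation}
This holds for $t=0$ because $2^J\ge\kappa$. It implies the hypotheses of lemma \ref{lem:report}, and also $\tau_i(\bM_V)\ge\frac13\tau_i(\bZ_t)$. After conjugation by $\bZ_t^{-1/2}$, the centred summands in line 6 have norm at most $3/c$ and total variance at most $3/c$. By the matrix Bernstein inequality \cite{Tropp}, the new matrix satisfies $\bM\approx_\epsilon\bZ_t$ except with probability $2s\exp(-c\epsilon^2/7)$. For large $C$ this holds for all ranges with probability at least $\frac34$.

Fix an outcome for which the lemma also succeeds; all the events involved can be checked by enumerating ranges. As $\bZ_{t+1}\preceq\bZ_t\preceq2\bZ_{t+1}$ and $\epsilon\le\frac12$, condition \eqref{eq:inv} holds at the next stage. Finally $\bZ_J=\bY_V$.
\end{proof}

The final probabilities use scores within a constant factor of the true scores $\tau_i(\bY_V)$. For balls evaluated on a regular grid of $O(N)$ points the storage is $N^{1+o(1)}\Lambda^{O(1)}$, in three dimensions as in two.

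\begin{remark}
If one may first move each centre to the nearest mesh node, a near-linear dictionary for balls is elementary, since concentric balls form a chain along which $\phi$ grows by at most $H$. That changes the coefficient, and one additional row can multiply the quadratic form in some direction by as much as $1+\kappa\|\mathbf u_{(i)}\|^2$. Our theorems approximate the matrix of the coefficient as given.
\end{remark}

\section{Conclusions}

For a positive background with added inclusions of known parameters, coefficient-dependent sampling does not require a pass over the mesh. The number of spectrally different matrices obeys an upper bound theorem, and this permits assembly in time subpolynomial in $N$, with the contrast entering only through its logarithm. The storage is nearly linear in $N$ for discs on arbitrary planar meshes and for balls evaluated on a regular grid.

These are complexity results, and we report no experiments. The powers of $s$ are large enough that, at the value $s=200$ used in \cite{PWNVW}, our storage bounds far exceed the size of $\bU$. Arbitrary diagonals and negative amplitudes $\alpha_k$ are not covered. Two questions remain open: whether the power $s^{\ce}$ is attainable for $r\ge5$, and whether the near-linear bound for balls holds for arbitrary evaluation points on a quasi-uniform mesh.

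\appendix

\section{Proof of theorem \ref{thm:count}}\label{app:count}

\subsection{Grouping the vertices}
We start with the charging argument of Seidel \cite{Seidel}. At a vertex $\bv$ there is a unique expansion
\begin{equation}\label{eq:expand}
\omega(\bt)-\omega(\bv)=\sum_{i\in B(\bv)}\lambda_ig_i(\bt).
\end{equation}
No $\lambda_i$ vanishes, as $\omega$ is non-constant on the lines through $\bv$. Choose $j=\ce$ indices $i_1(\bv),\dots,i_j(\bv)$ whose coefficients have the same sign, and let $F$ be the set of the other $\fl$ indices. Grouping the vertices by $F$ and by this sign gives $O(N^{\fl})$ groups.

For parts (a) and (b) we fix one group, and replace $\omega$ by $-\omega$ if necessary so that the sign is negative. The group lies in the $j$-dimensional flat $\{g_i=0,\ i\in F\}$. By \eqref{eq:expand}, any two of its members satisfy
\begin{equation}\label{eq:skew}
\omega(\bv')<\omega(\bv)\quad\Longrightarrow\quad i_k(\bv)\in V(\bv')\ \text{ for some }k\le j .
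\end{equation}
Here we used that no wall is positive in the box.

\subsection{Part (a)}
A \emph{ladder} of length $m$ consists of rows $i_1,\dots,i_m$ and points $\bt_1,\dots,\bt_m$ such that, for each $t$, the range $V(\bt_t)$ contains $i_1,\dots,i_{t-1}$ but not $i_t$, and $i_t$ is $c$-active at $\bt_t$. The next lemma combines the rescaling of precision sampling \cite{AKO} with the determinant potential of online row sampling \cite{CMP}.

\begin{lemma}\label{lem:ladder}
With probability at least $1-N^{-r}$, every ladder has length at most $L=O(cH^3\log^3N)$.
\end{lemma}

\begin{proof}
For $0<\tau\le1$ we have $\mathbb E\min\{1,\tau/\xi_i\}=\tau(1+\log(1/\tau))$, which is increasing and concave in $\tau$. For a range $V$, the sum on the left of \eqref{eq:trunc} therefore has mean at most $s(1+\log N)$. By a Chernoff bound and a union bound there is an integer $n=O(s\log N)$ such that, with probability at least $1-N^{-r}$,
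\begin{equation}\label{eq:trunc}
\sum_{i\in V}\min\{1,\tau_i(\bY_V)/\xi_i\}\le n\ \text{ for every range }V,\qquad\min_i\xi_i\ge N^{-r-2}.
\end{equation}

Take a ladder of length $m$. Join $t$ to $t'<t$ if $\tau_{i_{t'}}(\bY_{V(\bt_t)})>\xi_{i_{t'}}$. By \eqref{eq:trunc} each $t$ has at most $n$ earlier neighbours, so greedy colouring gives an independent set $S$ of size at least $m/(n+1)$. Put
\[
\tilde\ba_t=\ba_{i_t}/\sqrt{\xi_{i_t}},\qquad\bZ_t=\bI+\sum_{t'\in S,\ t'<t}\tilde\ba_{t'}\tilde\ba_{t'}^\top .
\]
For $t\in S$, the terms of \eqref{eq:trunc} for $V=V(\bt_t)$ that belong to earlier members of $S$ are not truncated. Hence $\sum_{t'\in S,\,t'<t}\tilde\ba_{t'}^\top\bY_V^{-1}\tilde\ba_{t'}\le n$, and so $\bZ_t\preceq(n+1)\bY_V$. Since $i_t$ is active at $\bt_t$,
\[
\tilde\ba_t^\top\bZ_t^{-1}\tilde\ba_t\ge\frac1{c(n+1)} .
\]
Each $t\in S$ thus raises $\log\det\bZ_t$ by at least $1/(2c(n+1))$. On the other hand $\bZ_{m+1}\preceq(1+\kappa N^{r+2})\bI$. It follows that $m\le2c(n+1)^2s\log(1+\kappa N^{r+2})$.
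\end{proof}

We now use a theorem of Alon, Pach, Pinchasi, Radoi\v ci\'c and Sharir \cite{APPRS}. There is a constant $\gamma\in(0,1]$, depending only on $r$, such that any two finite multisets in $\R^{r+1}$ have submultisets, each of relative size at least $\gamma$, between which the inner products are either all non-negative or all negative.

Assume that the conclusion of lemma \ref{lem:ladder} holds. For a non-empty set $A$ of active vertices in our group and $k\le j$, let $L_k(A)$ be the largest length of a sequence $\bv_1,\bv_2,\dots$ in $A$ with $i_k(\bv_{t'})\in V(\bv_t)$ for all $t'<t$. Deleting the last term, whose index might be a wall, leaves a ladder. Therefore
\[
1\le Q(A)\doteq\prod_{k=1}^jL_k(A)\le(L+1)^j .
\]
We claim that $|A|\ge(3\gamma^{-j})^t$ implies $Q(A)\ge2^t$, and argue by induction on $t$. For $t\ge1$, split $A$ into an upper and a lower half according to $\omega$. Apply the cited theorem for $k=1,\dots,j$ in turn, to the vectors $-(\bn_{i_k(\bv)},\psi_{i_k(\bv)})$ from the upper half and $(\bv',1)$ from the lower half. This gives subsets $A^+$ and $A^-$ of the two halves, each of size at least $\gamma^j|A|/3$, such that for each $k$ the relation $i_k(\bv)\in V(\bv')$ holds either on all of $A^+\times A^-$ or nowhere on it.

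By \eqref{eq:skew} the relation holds for at least one $k$. For that $k$, concatenating sequences gives $L_k(A)\ge L_k(A^+)+L_k(A^-)$. The other factors of $Q$ are monotone in $A$, so $Q(A)\ge Q(A^+)+Q(A^-)\ge2^t$, as claimed.

Each group therefore has $(L+1)^{O(1)}$ active vertices. When the lemma fails there are at most $(N+2r)^r$ vertices, which adds $O(1)$ to the expectation. This proves (a).

\subsection{Part (b)}
By independence of the thresholds and \eqref{eq:marg}, for any $B\subseteq B(\bv)$,
\begin{equation}\label{eq:prob}
\mathbb P(\bv\text{ is $c$-active})\le\prod_{i\in B}2c\,\phi(i\mid V(\bv)).
\end{equation}
It suffices to show, for $j\le2$, that the sum over a group satisfies
\begin{equation}\label{eq:group}
\sum_{\bv}\prod_{k=1}^j\phi\bigl(i_k(\bv)\mid V(\bv)\bigr)\le2H^j .
\end{equation}
If $j=1$, list the vertices by decreasing $\omega$. By \eqref{eq:skew} the range of each contains the indices $i_1$ of all earlier ones. Submodularity bounds the sum by a telescoping sum, which is at most $H$.

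For $j=2$ we use a fractional form of Dey's convex chains \cite{Dey}. Choose coordinates $(x,y)$ on the flat with $y=\omega$. Each function that is non-constant on the flat vanishes on a non-horizontal line, and no three of these lines meet. Let $X^+$ and $X^-$ be the sets of indices, walls included, with $\partial_xg_i>0$ and $\partial_xg_i<0$ respectively. Differentiating \eqref{eq:expand} in $x$ shows that each vertex of the group lies on one line of each kind.

Consider the arrangement of the lines of $X^+$ alone, in the whole flat. Along each edge of line $i$ send an upward flow $\phi(i\mid S)$, where $S$ is the set of members of $X^+$ that are positive on the edge, that is, whose lines lie to its left. The total flow across a horizontal line telescopes to $\phi(X^+)\le H$.

Suppose that lines $i$ and $i'$ cross, that $i$ has the greater slope $dx/dy$, and that $S$ is the set of lines to the left of the crossing. Below the crossing their flows are $\phi(i\mid S)$ and $\phi(i'\mid S\cup\{i\})$. Above it they are $\phi(i\mid S\cup\{i'\})$ and $\phi(i'\mid S)$. The sum is conserved, and by submodularity the flow on $i$ does not increase. We may therefore route the flow so that it changes line only towards a smaller slope. This decomposes it into paths $x=f(y)$ with $f$ concave, of total weight at most $H$. By reflection, the corresponding flow for $X^-$ decomposes into convex paths of total weight at most $H$.

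At a vertex $\bv$ of the group, the flow on its line $i\in X^\pm$ is $\phi(i\mid V(\bv)\cap X^\pm)\ge\phi(i\mid V(\bv))$. The term of $\bv$ in \eqref{eq:group} is thus at most the product weight of the pairs of a concave and a convex path that cross transversally at $\bv$. The difference of two such paths is concave, so each pair crosses transversally at most twice. This proves \eqref{eq:group} and (b).

\subsection{Part (c)}
Let $\mathcal P=\{\by\ge0:\sum_{i\in S}y_i\le\phi(S)\text{ for all }S\}\subset\R^{N+2r}$ be the polymatroid of $\phi$, and define the convex function
\[
G(\bt)=\max_{\by\in\mathcal P}\sum_iy_i\,g_i(\bt).
\]
We recall Edmonds' greedy theorem \cite{Edmonds}. For any ordered list of distinct indices, the vector of successive increments of $\phi$, extended by zero, belongs to $\mathcal P$. It maximises a given linear objective if the list consists of the indices of positive weight, in decreasing order of weight.

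Let $\by$ be this maximiser at a vertex $\bv$, whose list consists of $V(\bv)$. Appending any $i\in B(\bv)$ to the list raises $y_i$ from $0$ to $\phi(i\mid V(\bv))$ and gives another maximiser, because $g_i(\bv)=0$. Every maximiser $\by'$ gives a subgradient $\sum_iy_i'\bn_i$ of $G$ at $\bv$. Hence $\partial G(\bv)$ contains a simplex of volume
\[
\frac1{r!}\,\bigl|\det(\bn_i)_{i\in B(\bv)}\bigr|\prod_{i\in B(\bv)}\phi(i\mid V(\bv)),
\]
and the determinant is a non-zero integer. These simplices have disjoint interiors: if $\mathbf z$ is interior to $\partial G(\bv)$, then $\bv$ is the unique maximiser of $\mathbf z^\top\bt-G(\bt)$. They all lie in $\prod_k[-Hm_k,Hm_k]$, since $\sum_iy_i\le H$ on $\mathcal P$. Consequently
\[
\sum_{\bv}\prod_{i\in B(\bv)}\phi(i\mid V(\bv))\le r!\,(2H)^r\,\Gamma ,
\]
and \eqref{eq:prob} with $B=B(\bv)$ proves (c). \qed

\section{Proof of proposition \ref{prop:lower}}\label{app:lower}

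We first recall the construction showing that the Clarkson--Shor bound is tight \cite{CS}. Put $k=\lfloor(s-1)/r\rfloor$ and $m=\lfloor N/k\rfloor$. The dual of a cyclic polytope is a simple polytope with $m$ facets and $\Omega(m^{\fl})$ vertices. Replace each facet inequality by $k$ very close translates, and complete the family to $N$ functions with negative constants. Near a vertex, any number from $1$ to $k$ of the copies of each of its $r$ facets can be violated. This gives $\Omega(m^{\fl}k^r)=\Omega(N^{\fl}s^{\ce})$ distinct ranges of size less than $s$.

For discs and balls, start instead from $m$ generic points with $\Omega(m)$ Delaunay triangles in $\R^2$, or with $\Omega(m^2)$ Delaunay tetrahedra in $\R^3$, and replace each point by a small generic cluster of $k$ points. Near each Delaunay sphere, \eqref{eq:ball} gives $r$ bundles of almost parallel hyperplanes in independent directions, and the count is the same.

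Let $\mathbf G$ be an $N\times s$ standard Gaussian matrix and $\bU=\mathbf G(\mathbf G^\top\mathbf G)^{-1/2}$. For each of the ranges $V$ above, choose a unit vector $\bx_V$ that is orthogonal to the rows of $\mathbf G$ in $V$ and depends only on them. For $i\notin V$ the entry $(\mathbf G\bx_V)_i$ is standard normal. Put $\delta=1/(4N(N+1)^r)$. With probability at least $\frac12$, all these entries have modulus at least $\delta$ and $\|\mathbf G\|_{\mathrm F}^2\le4N^2$. Fix such a $\mathbf G$ and set $\kappa=13N^2/\delta^2$.

Take two distinct ranges from the construction, named so that $V'\not\subseteq V$, and let $\by=(\mathbf G^\top\mathbf G)^{1/2}\bx_V$. Then
\[
\by^\top\bY_V\by=\|\mathbf G\bx_V\|^2\le4N^2,\qquad\by^\top\bY_{V'}\by\ge\kappa\delta^2=13N^2 .
\]
A common $\frac12$-approximation would imply $\bY_{V'}\preceq3\bY_V$, which is false. Each of these ranges therefore needs its own matrix. \qed

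\section{Proof of theorem \ref{thm:disc}}\label{app:disc}

By \eqref{eq:ball}, every row function increases in the third, vertical, coordinate. Enlarge the box vertically so that the range is empty on its bottom and is $[N]$ on its top. Carry out the construction of theorem \ref{thm:dict}, and let $M=O(\min\{N\Lambda^2,N^3\})$ bound the number of $2c$-active vertices. Store $\bU^\top\mathbf E_{V_t}\bU$ for each of the $O(M)$ labels. By lemma \ref{lem:reduce} with $\bW_k=\mathbf E_{V_t}$, where $t$ is the label of $\bt_k$, it remains to find labels in time $O(\log^2N)$ using $O(M)$ words.

The label is non-decreasing under inclusion of ranges. On each vertical line it therefore rises from the smallest label in use to the largest. Inside the box, the plane of each row is cut into polygons by the other planes. When the cells below and above a polygon have different labels $t^-<t^+$, mark it with this pair, and merge adjacent polygons of the same plane that have equal marks.

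Every corner $\bv$ of a merged region is $2c$-active, by \eqref{eq:local}. Indeed, if the row of the plane is inactive at $\bv$, no polygon of that plane at $\bv$ is marked. If another row $i\in B(\bv)$ is inactive, the marks near $\bv$ do not depend on $g_i$, so there is no corner. The marked regions thus have $O(M)$ corners in total and can be cut into $O(M)$ triangles.

We search these triangles by the method of separators \cite{EGS,Chazelle}. Build a balanced binary tree whose leaves are the labels in use, in order, and store each triangle at the lowest common ancestor of $t^-$ and $t^+$. The label passes the splitting value of a node exactly once on each vertical line. Hence the triangles stored at one node have vertical projections with disjoint interiors. Equip them with a planar point location structure of linear size and logarithmic query time \cite{EGS}.

Given $\bt$, descend from the root, locating its projection at each node and breaking ties by a further symbolic perturbation. The triangle at which the label passes the current splitting value, on the vertical line through $\bt$, is stored at the current node or at an ancestor. It has therefore been found, and comparing $\bt$ with its plane determines the next child. The descent ends at the label of $\bt$ after $O(\log^2M)=O(\log^2N)$ operations. \qed

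\section{Proof of lemma \ref{lem:report}}\label{app:report}

In this proof, \emph{with high probability} means with probability at least $1-N^{-C'}$, where the constant $C'$ can be made large enough for union bounds over pairs of ranges and over all levels and hierarchies below. By a Chernoff bound, with high probability $|R_V\cap V|\le n$ for all $V$, for some $n=O(cs)$.

\emph{The table.} Put $\pi=2^{-\sqrt{\log N}}/(2n)$. A \emph{hierarchy} is a sequence $[N]=X_0\supseteq X_1\supseteq\cdots$ in which each row is kept at each step with probability $\pi$, independently of everything else. With high probability $X_L=\emptyset$ for some fixed $L=O(\sqrt{\log N})$. Given the thresholds, $X_1$ misses $R_V\cap V$ with probability at least $\frac12$. We take $O(\log N)$ independent hierarchies, so that with high probability each range has one for which this happens.

For each hierarchy and $1\le l\le L$, consider the polytopes
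\[
\Pi_l(V)=\{\bt:V(\bt)\cap R_V\cap X_l=\emptyset\}.
\]
Whenever $\bv$ is a vertex of $\Pi_l(V)$ for at least one $V$, create an entry with key $(l,B(\bv))$. In it, list the union of the sets $V(\bv)\cap R_V\cap X_{l-1}$ over all such $V$.

\emph{The number of entries.} If two ranges satisfy $\sum_{i\in V'\cap X_l}\tau_i(\bM_V)>1$, then $V'\cap X_l$ misses $R_V$ with probability at most $e^{-c}$. So with high probability $\bv\in\Pi_l(V)$ always implies $\bY_{V(\bv)\cap X_l}\preceq\bI+\bM_V\preceq2\bM_V$, and hence
\begin{equation}\label{eq:share}
\xi_i\le2c\,\tau_i(\bY_{V(\bv)\cap X_l})\qquad\text{for all }i\in R_V .
\end{equation}
The inequality itself no longer involves $V$. It shows that every vertex with an entry at level $l$ is $2c$-active for the vectors obtained by setting $\ba_i=0$ outside $X_l$. Apply theorem \ref{thm:count} conditionally on the hierarchies, and then Markov's inequality. With probability at least $\frac9{10}$ there are at most $\mathcal N\Lambda^{O(1)}$ such active vertices in total.

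\emph{The length of a list.} Put $S=V(\bv)\cap X_{l-1}$, and for $i\in S$ let
\[
z_i=\min\{1,\tau_i(\bY_{S\cap X_l\cap[i-1]})\}.
\]
By \eqref{eq:marg} and telescoping, $\sum_{i\in S\cap X_l}z_i\le2H$. Condition on $X_{l-1}$ and reveal membership of $X_l$ in increasing order of $i$, so that $z_i$ is known before row $i$ is revealed. For $0\le z\le1$ we have $1-\pi+\pi e^{-z}\le e^{-\pi z/2}$. It follows that
\[
\mathbb E\exp\Bigl(\frac\pi2\sum_{i\in S}z_i-\sum_{i\in S\cap X_l}z_i\Bigr)\le1 ,
\]
and so $\sum_{i\in S}z_i=O((H+\log N)/\pi)$ with high probability. This is a version of the uniform sampling lemma of \cite{CLM}.

By \eqref{eq:share}, every listed row has $\xi_i\le2cz_i$. The $z_i$ do not depend on the thresholds, so a Chernoff bound shows that with high probability all lists have length
\[
O\bigl(c(H+\log N)/\pi\bigr)=\Lambda^{O(1)}2^{\sqrt{\log N}}.
\]
Together with the $O(Ns)$ words for the rows and thresholds, this gives the stated size. All the events above hold together with probability at least $\frac34$, and the table can be built by enumerating ranges and vertices.

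\emph{The query.} Fix $V=V(\bt)$ and write $\Pi_l=\Pi_l(V)$. Once $\bM_V$ is inverted, membership in $R_V$ is tested in time $O(s^2)$. We use two mutually recursive procedures, modelled on Mulmuley's antennas \cite{Mulmuley}. Both take a point $\by\in\Pi_l$.
\begin{itemize}
\item $\textsc{Shoot}_l$ returns the last point of $\Pi_l$ on a given ray from $\by$, with a constraint of $\Pi_l$ that is tight there and non-constant on the ray.
\item $\textsc{Cover}_l$ returns the set $V(\by)\cap R_V\cap X_{l-1}$.
\end{itemize}

To perform $\textsc{Cover}_l$, shoot from $\by$ in two opposite directions. From each end point, shoot again in two opposite directions along which the constraints found so far on that branch remain tight, and continue to depth $r$. Fewer than $2^{r+1}$ calls to $\textsc{Shoot}_l$ produce at most $2^r$ vertices of $\Pi_l$, with their bases, whose convex hull contains $\by$. An affine function that is positive at $\by$ is positive at one of them. The required set is therefore contained in the union of their lists, and we extract it by testing each listed row.

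The procedure $\textsc{Shoot}_L$ involves only the walls. For $l<L$, first call $\textsc{Shoot}_{l+1}$ on the same ray, which is allowed as $\Pi_l\subseteq\Pi_{l+1}$, and obtain a point $\by'$. Then $\textsc{Cover}_{l+1}$ at $\by'$ lists the constraints of $\Pi_l$ that $\by'$ violates. Return the first of them along the ray with its crossing point, or the answer of $\textsc{Shoot}_{l+1}$ if there is none.

Finally, $\bt\in\Pi_L$. For $l=L,L-1,\dots,2$ call $\textsc{Cover}_l$ at $\bt$. If the result is empty, then $\bt\in\Pi_{l-1}$ and we continue; otherwise we move to the next hierarchy. Some hierarchy reaches $l=1$, where $\textsc{Cover}_1$ returns $R_V\cap V$. The recursion has depth $O(L)$ and bounded branching, so $2^{O(L)}$ lists are scanned per hierarchy. The total time is $\Lambda^{O(1)}2^{O(\sqrt{\log N})}$. \qed

\end{document}
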